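\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Levy}{\text{\upshape L\'{e}vy}}

\title{Describing Regular Distributions by Tangent Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paes Leme, Sivan, Teng and Worah proved that specifying a regular distribution on $[0,1]$ up to L\'evy distance $\eps$ takes $\tilde\Theta(\eps^{-1/2})$ bits. We give a short, self-contained proof of their theorem. Our description is a list of rounded tangent lines to the revenue curve, and a single inequality comparing two tangents shows that $O(\eps^{-1/2}\log(1/\eps))$ of them suffice. The argument applies directly to distributions with point masses and needs no density estimates, case analysis or smoothing.
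\end{abstract}

\section{Introduction}

For a distribution with CDF $F$, write $F^{-1}(u)=\inf\{v : F(v)\ge u\}$. The distribution is \emph{regular} if its revenue curve
\[
R(q)=q\,F^{-1}(1-q)
\]
is concave on $(0,1)$. Point masses are allowed. When $F$ has a positive density $f$, the slope of $R$ at $q=1-F(v)$ is the virtual value $\phi(v)=v-(1-F(v))/f(v)$, and we recover Myerson's condition that $\phi$ be non-decreasing \cite{Mye81}.

\paragraph{Describing Regular Distributions} Paes Leme, Sivan, Teng and Worah \cite{PSTW23} asked how much information it takes to specify such a distribution approximately. They measure the error in the L\'evy metric,
\[
\Levy(F,G)=\inf\{\eta>0 : F(v-\eta)-\eta\le G(v)\le F(v+\eta)+\eta \text{ for all } v\}.
\]

\begin{definition}
A class $\mathcal C$ of distributions can be \emph{described with $b$ bits and error $\eps$} if some fixed family of at most $2^b$ distributions comes within L\'evy distance $\eps$ of every member of $\mathcal C$.
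\end{definition}

Arbitrary distributions on $[0,1]$ need $\Omega(1/\eps)$ bits. The main theorem of \cite{PSTW23} says that regularity cuts this to roughly its square root. We state it with the logarithmic factor that our proof gives.

\begin{theorem}[\cite{PSTW23}]\label{thm:main}
The class of regular distributions supported in $[0,1]$ can be described with $O(\eps^{-1/2}\log^2(1/\eps))$ bits and error $\eps$. Every description with error $\eps$ needs $\Omega(\eps^{-1/2})$ bits.
\end{theorem}

The original proof of the upper bound follows the density, which can rise and fall many times. It bounds how often the density can halve, partitions the support by the scales of $1-F$ and of $f$, and refines that partition twice. A mollification argument then handles non-smooth distributions. We replace all of these steps by one change of variable and one inequality.

\paragraph{Why Odds?} The change of variable is to view the value $v$ as a function $V$ of the odds $x=F(v)/(1-F(v))$. Tangents to $R$ become tangents to $V$, and the intercept $a_x$ of the tangent at $x$ is a convenient substitute for the virtual value. Like the virtual value it is monotone, but it always lies in $[0,1]$. We keep one tangent each time $a_x+\ln x$ advances by $\sqrt\eps$. The L\'evy metric lets us ignore odds outside $[\eps,1/\eps]$, and on that interval $a_x+\ln x$ advances by only $O(\log(1/\eps))$.

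\paragraph{Beyond Regular Distributions} The upper bound is extended in \cite{PSTW23} to distributions with a bounded irregularity coefficient. Our proof covers these too, as we show at the end. The original argument also gives a learning algorithm, which \cite{PSTW23} use to prove a separate theorem on pricing queries. We do not revisit that theorem.

\paragraph{Related Work} The closest work is \cite{PSTW23}, which has the only earlier proof of Theorem~\ref{thm:main} that we know of. Our lower bound is their construction, restated in terms of CDFs. The change of variable is a form of the known equivalence between regularity and convexity of $1/(1-F)$; see Ewerhart \cite{Ewe13} or Guo, Jordan and Zampetakis \cite[Lemma 3.4]{GJZ21}, and Schweizer and Szech \cite{SS16} for other powers of $1-F$. In reliability theory, convexity of $F/(1-F)$ is called the increasing odds rate property \cite{LAO22}.

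The rate $\eps^{-1/2}$ for approximating and encoding convex curves is classical; see Dudley \cite{Dud74}, Bronshtein \cite{Bro76} and Rote \cite{Rot92}. From that literature we borrow the principle that a tangent has quadratically small error when both position and direction change little. Magnanti and Stratila \cite{MS12} approximate a concave function by the minimum of its tangents on a geometric grid, with a number of lines proportional to $1/\eps$. Saxena, Schvartzman and Weinberg \cite[Theorem 4.2]{SSW18} approximate a concave function on $[0,M]$, with bounded values and slopes in $[0,1]$, by $O(\sqrt{\log(M)/\eps})$ chords. After rescaling, their result could replace Step~1 below and would even improve the logarithmic factor. So we claim no new bound for approximating concave functions. Our contribution is the short route to Theorem~\ref{thm:main}, which does not invoke any of these results.

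\section{Description Complexity of Regular Distributions}

We begin with the lower bound. As in \cite{PSTW23}, we store bits by replacing arcs of the CDF $v^2$ with chords.

\begin{theorem}\label{thm:lower}
For every integer $n\ge1$ there are $2^{n-1}$ regular distributions on $[0,1]$, all with non-decreasing densities, whose pairwise L\'evy distances are at least $1/(3n^2)$.
\end{theorem}

\begin{proof}
For each $S\subseteq\{0,\frac1n,\frac2n,\dots,1\}$ containing $0$ and $1$, let $F_S$ be the piecewise linear CDF that interpolates $v^2$ at the points of $S$. Its density is a non-decreasing step function with values in $(0,2)$. Hence its virtual value is non-decreasing, and $F_S$ is regular.

Given two distinct sets $S$ and $T$, we may assume there is a point $p\in S\setminus T$. Let $s<p<t$ be its neighbors in $T$. Then $F_T(p)-F_S(p)=(p-s)(t-p)\ge 1/n^2$. On the other hand, every $\eta>\Levy(F_S,F_T)$ satisfies $F_T(p)\le F_S(p+\eta)+\eta\le F_S(p)+3\eta$. Thus $\eta\ge1/(3n^2)$.
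\end{proof}

\subsection{Comparing two tangents}

For the upper bound, fix a regular distribution $F$ supported in $[0,1]$ and define $V:(0,\infty)\to[0,1]$ by
\[
V(x)=F^{-1}\Big(\frac{x}{1+x}\Big).
\]

\begin{lemma}\label{lem:tangent}
For every $x>0$ there is a line $\ell_x(y)=a_x+b_xy$ such that $\ell_x(y)\ge V(y)$ for all $y>0$, with equality at $y=x$. Its coefficients satisfy $0\le a_x\le1$ and $0\le b_x\le 1/x$.
\end{lemma}

\begin{proof}
The concave function $R$ has a supporting line at $1/(1+x)$. Writing it in the basis $q,\,1-q$, we get
\[
q\,F^{-1}(1-q)\le a_x\,q+b_x\,(1-q)\qquad\text{for all } q\in(0,1),
\]
with equality at $q=1/(1+x)$. Divide by $q$ and substitute $q=1/(1+y)$ to obtain $V(y)\le a_x+b_xy$, with equality at $y=x$. Since $V\ge0$, letting $y\to0$ and $y\to\infty$ gives $a_x,b_x\ge0$. The upper bounds follow from $a_x+b_xx=V(x)\le1$.
\end{proof}

Fix one such line for each $x$, and set
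\[
\Phi(x)=a_x+\ln x.
\]
The next lemma is the source of the square root in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:gap}
If $|\Phi(y)-\Phi(x)|\le\delta\le1$, then $\ell_x(y)-V(y)\le2\delta^2$.
\end{lemma}

\begin{proof}
From $\ell_x(x)=V(x)\le\ell_y(x)$ we get $b_x-b_y\le(a_y-a_x)/x$. Since $V(y)=\ell_y(y)$, it follows that
\begin{equation}\label{eq:gap}
0\;\le\;\ell_x(y)-V(y)\;=\;(a_x-a_y)+(b_x-b_y)\,y\;\le\;(a_y-a_x)\Big(\frac yx-1\Big).
\end{equation}
In particular, $a_y-a_x$ and $\ln(y/x)$ cannot have opposite signs. Their sum is $\Phi(y)-\Phi(x)$, so each is at most $\delta$ in absolute value. The right side of \eqref{eq:gap} is therefore at most $\delta(e^\delta-1)\le2\delta^2$.
\end{proof}

\subsection{Describing a regular distribution}

\begin{theorem}\label{thm:upper}
For $0<\eps\le1/2$, the regular distributions supported in $[0,1]$ can be described with $O(\eps^{-1/2}\log^2(1/\eps))$ bits and error $2\eps$.
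\end{theorem}

\begin{proof}
Let $F$, $V$ and $\Phi$ be as above, and let $I=[\eps,1/\eps]$. We select some tangents, round them, and decode the result.

\paragraph{Step 1} Form a set $S\subseteq I$ by choosing one point for each value that $\lfloor\Phi(x)/\sqrt\eps\rfloor$ takes on $I$. Since $0\le a_x\le1$, the set $\Phi(I)$ lies in an interval of length $1+2\ln(1/\eps)$, so $|S|=O(\eps^{-1/2}\log(1/\eps))$. For each $y\in I$ some $x\in S$ has $|\Phi(y)-\Phi(x)|\le\sqrt\eps$. The two lemmas then give
\[
V(y)\le\min_{x\in S}\ell_x(y)\le V(y)+2\eps\qquad\text{for all } y\in I.
\]

\paragraph{Step 2} For each $x\in S$, round $a_x$ and $b_x$ down to multiples of $\eps^2$. The list of rounded lines is the description of $F$. All coefficients lie in $[0,1/\eps]$, so each takes $O(\log(1/\eps))$ bits and the list has the claimed length. Let $\hat V$ be the pointwise minimum of the rounded lines and the constant $1$. On $I$, rounding lowers a line by at most $\eps^2(1+1/\eps)\le2\eps$. Together with Step~1 and $V\le1$, this gives
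\[
|\hat V(y)-V(y)|\le2\eps\qquad\text{for all } y\in I.
\]

\paragraph{Step 3} Let $U$ be uniform on $(0,1)$ and let $Y=U/(1-U)$. Then $V(Y)=F^{-1}(U)$ has CDF $F$. Let $\hat F$ be the CDF of $\hat V(Y)$, which depends only on the description. We have $\Pr[Y\notin I]=2\eps/(1+\eps)\le2\eps$, and outside this event $|\hat V(Y)-V(Y)|\le2\eps$. Hence, for every $v$,
\[
F(v-2\eps)-2\eps\le\hat F(v)\le F(v+2\eps)+2\eps.\qedhere
\]
\end{proof}

\paragraph{Putting it all together} Theorem~\ref{thm:upper}, applied with $\eps/2$, is the upper bound of Theorem~\ref{thm:main}. For the lower bound, let $\eps\le1/9$ and take $n=\lfloor1/(3\sqrt\eps)\rfloor$ in Theorem~\ref{thm:lower}. The resulting $2^{n-1}$ distributions are pairwise at least $3\eps$ apart, so no distribution is within $\eps$ of two of them. Any description therefore needs at least $n-1=\Omega(\eps^{-1/2})$ bits. This completes the proof of Theorem~\ref{thm:main}.

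\paragraph{Discussion on $\beta$-irregular distributions} Let $F$ be supported in $[0,1]$, write $w(q)=F^{-1}(1-q)$, and let $\beta\ge0$. The irregularity coefficient of \cite{PSTW23} is at most $\beta$ exactly when
\[
H(q)=q\,w(q)+\beta\int_0^q w(t)\,dt
\]
is concave on $(0,1)$. In that case $H$ is locally Lipschitz, and hence so is $w$. Put $k=1+\beta$ and $G=1-(1-F)^k$. The revenue curve of $G$ is the locally Lipschitz function $s\mapsto s\,w(s^{1/k})$. Its derivative equals $H'(s^{1/k})/k$ almost everywhere, which is non-increasing, so $G$ is regular.

Now run Steps 1 and 2 on $G$, with $I=[\eps^k,\eps^{-k}]$ and with rounding to multiples of $\eps^{k+1}$. This takes $O(k^2\eps^{-1/2}\log^2(1/\eps))$ bits and again gives $|\hat V-V|\le2\eps$ on $I$. In Step~3 use $Y=(1-U)^{-k}-1$, so that $V(Y)=G^{-1}(1-(1-U)^k)=F^{-1}(U)$. Since $U\le Y\le(1-U)^{-k}$, we have $Y\in I$ whenever $\eps\le U\le1-\eps$. As before, $\Levy(F,\hat F)\le2\eps$. For $\beta=O(1)$ this is Theorem~1.2 of \cite{PSTW23}.

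\end{document}
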